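\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Pn}{\mathbb P}
\newcommand{\htheta}{\widehat\theta}

\title{\textbf{Surrogate-powered Trial Design:\\
An Inverse-square Law for Follow-up}}
\author{Claude}
\date{Autonomous unpublished manuscript}

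\begin{document}
\maketitle

\begin{abstract}
A survival trial that records recurrence or other disease history can use it
to decide whom to keep following. We determine the best possible use of this
option. For an arbitrary continuous-time history, with path-dependent costs,
staggered entry and a closing date, we find the exact finite-sample infimum of
variance plus priced cost over all sequential designs and all unbiased
estimators. The problem separates across patients. A patient with $u$
predecessors should be followed by the stopping rule that minimizes the priced
cost of follow-up plus $u^{-2}$ times the error in predicting that patient's own
outcome. This design is optimal to within the cost of one patient, and its
estimator remains unbiased when the planning model is wrong. In the
illness--death model it can be cheaper, by an arbitrarily large factor, than
every design with history-independent censoring. Without a closing date, a
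version that learns from a pilot is locally asymptotically minimax among all
estimators. When the trial also chooses which surrogates to measure,
single-patient prediction determines the optimal budget up to a factor
$1.544\ldots$ in one direction and a squared logarithm in the other. Both
factors are sharp.
\end{abstract}

\section{Introduction}\label{sec:intro}

A survival trial buys precision by enrolling patients and by following them.
The value of another month of follow-up differs between patients. For some,
the disease history has already settled the outcome. For others, nearly all of
the uncertainty remains. A protocol that follows everyone until death or a
common closing date ignores this difference.

\citet{mukhin} show what an intermediate event contributes once the censoring
mechanism is fixed. Their gain identity expresses the variance reduction
through the improvement in predicted survival at the censoring times. The gain
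is zero under complete follow-up, and its median oracle value in their study
of forty breast cancer comparisons is $0.7\%$. They close with two open
questions: how surrogate events should enter the design of an experiment, and
how they should be selected. This paper addresses both, keeping marginal
survival as the target and assuming nothing about surrogate validity.

The design question is hard because the choices interact. Dropping a patient
forfeits all of that patient's later history. The loss depends on how many
other patients with similar histories remain under observation. A sequential
design may also react to the accumulated data of all patients, so that the
observations are no longer independent and the usual efficiency bound does not
apply.

The solution nevertheless involves only one patient at a time. For a stopping
rule $\sigma$, let $D(\sigma)$ be the mean squared error in predicting the
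patient's outcome from the history up to $\sigma$, and let $K(\sigma)$ be the
expected cost. If $\gamma$ is the price of cost in units of variance, then
\begin{equation}\label{eq:intro}
 \inf\big\{\text{variance}+\gamma\times\text{expected cost}\big\}
 =\int_0^\infty\min_{\sigma}
   \Big\{\frac{D(\sigma)}{u^2}+\gamma K(\sigma)\Big\}\,du .
\end{equation}
The infimum is over all sequential designs and unbiased estimators. The
variable $u$ is position in the order of entry, and the minimum is over rules
that end by the closing date. The identity is exact and requires neither a
Markov property nor a large sample. Its minimizers give the sample size and
the follow-up of each patient. They are also the optimal surrogate events at
which to end follow-up.

The paper makes three contributions. First, we prove \eqref{eq:intro} and give
a nonrandomized design that comes within the cost of one patient of it
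(Theorem~\ref{thm:main}). Second, without a closing date, we show that the same
value is the local asymptotic minimax risk among all estimators and is
attainable without knowing the law (Theorem~\ref{thm:minimax}). Third, we allow
an arbitrary menu of costly surrogates and determine, with sharp constants, how
far single-patient prediction then governs the cost of the trial
(Theorem~\ref{thm:select}).

\subsection{Related literature}

The recovery of information from the histories of censored patients goes back
to \citet{robins}; see also \citet{kosorok}. Recent work on estimation with
intermediate events includes \citet{mukhin}, \citet{mao} and \citet{du}. Our
subject is the choice of the observation scheme. It is also separate from
surrogate validation \citep{prentice}, since the endpoint is never replaced.

With a single decision point, our problem is two-phase sampling
\citep{neyman}. Optimal sampling probabilities for that case are given by
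\citet{gilbert}, \citet{zrnic} and \citet{wang}; \citet{whittemore} consider
several stages. For a fixed sequence of approximations, the allocation is known
from multilevel and multifidelity Monte Carlo
\citep{giles,rhee,peherstorfer,kahale}. Our estimator and its variance formula
are taken from that literature, and \eqref{eq:Phi} extends its square-root
cost formula. \citet{prangle} uses path-dependent early termination in
simulation, and \citet{schaden} treat nonnested linear estimators. These works
optimize within a given family of sampling schemes or estimators. Here the
levels are themselves arbitrary stopping times, and optimality is proved
against every sequential design. \citet{armstrong} gives asymptotic bounds of
this breadth for adaptive treatment assignment and sampling.

The reduction of a monotone control problem to a family of stopping problems is
familiar from \citet{karatzas}, \citet{weber} and \citet{bank}. Our proofs also
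use the lattice argument of \citet{topkis}, multiparameter stopping
\citep{mandelbaum}, the information inequalities of \citet{wolfowitz} and van
Trees \citep{gill}, Maurey's sampling argument \citep{pisier}, and randomized
geometric grids \citep{chrobak}.

\section{Problem setup}\label{sec:setup}

Fix a treatment arm. The disease courses $\omega_1,\omega_2,\dots$ of potential
patients, listed in order of entry, are independent draws from a law $P$ on
$(\Omega,\F)$. A right-continuous filtration $(\F_t)_{0\le t\le\tau}$, with
$\tau\le\infty$ and $\F_\tau=\F$, describes what is known about a patient after
follow-up time $t$. It may contain baseline covariates, recurrence times and
biomarker paths. The outcome $Y$ is a known function of the course, and the
target is $\theta=\theta(P)=EY$. For a death time $T$, the choices $Y=I(T>\tau)$
and $Y=T\wedge\tau$ give the survival probability and the restricted mean
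survival time (RMST).

We add a time point $-1$, meaning ``not enrolled'', with $\F_{-1}$ trivial, and
put $\mathbb T=\{-1\}\cup[0,\tau]$. Observing a patient up to $t$ costs $K_t$.
Thus $K_{-1}=0$, and $K_0$ is the cost of enrollment.

\begin{assumption}\label{ass:cost}
The variance $V_Y=\Var(Y)$ is positive and finite. The process $K$ is adapted,
and on $[0,\tau]$ it is nonnegative, continuous and nondecreasing. Moreover
$EK_0>0$ and $EK_\tau<\infty$.
\end{assumption}

\begin{assumption}\label{ass:deadline}
Patient $i$ can be followed for at most $\bar t_i\in\mathbb T$, where
$\tau=\bar t_1\ge\bar t_2\ge\cdots$ are given.
\end{assumption}

Under staggered entry, $\bar t_i$ is the time from entry to the closing date,
truncated at $\tau$. We say that there is \emph{no deadline} if
$\bar t_i=\tau$ for all $i$.

\begin{definition}\label{def:procedure}
A \emph{procedure} consists of a maximal sample size $n$, an independent random
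seed $U$, follow-up times $C=(C_1,\dots,C_n)$ with $C_i\le\bar t_i$, and an
estimator $\htheta$. For every $t\in\mathbb T^n$, both $I(C\le t)$ and
$\htheta\,I(C\le t)$ must be measurable with respect to
$\F(t)=\sigma(U)\otimes\F_{t_1}\otimes\cdots\otimes\F_{t_n}$.
\end{definition}

The measurability condition says that decisions and estimates use only data
that are collected. Enrollment and discontinuation may depend on the data of
all patients, and follow-up may be suspended and resumed. The integer $n$ is
arbitrary, and no positivity condition is imposed.

For a price $\gamma>0$, the expected cost and the risk under a law $Q$ are
\[
 \Cost_Q=E_Q\sum_iK_{C_i}(\omega_i),\qquad
 \Risk_Q=E_Q\{\htheta-\theta(Q)\}^2+\gamma\Cost_Q .
\]
A procedure is \emph{unbiased} if $E_Q\htheta=\theta(Q)$ for every $Q$ with
bounded density relative to $P$. When $Y$ is bounded, the procedures we
construct are unbiased under every law. We omit the subscript when $Q=P$.

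A \emph{rule} is a $\mathbb T$-valued stopping time of one patient's
filtration. It is either identically $-1$ or nonnegative. With
$M_t=E(Y\mid\F_t)$, the prediction error and the expected cost of a rule are
\[
 D(\sigma)=E(Y-M_\sigma)^2,\qquad K(\sigma)=EK_\sigma .
\]
For a survival probability, $D(\sigma)$ is the Brier score at the time
$\sigma$.

\section{Surrogate-powered design}\label{sec:design}

\subsection{Estimation under nested follow-up}

Suppose that patient $i$ is followed according to a rule $\sigma_i$, where
$\tau=\sigma_1\ge\sigma_2\ge\cdots$ as functions of the course, and
$\sigma_i=-1$ for $i>N$. Let $m_i$ be any $\F_{\sigma_i}$-measurable prediction
of $Y$. Because the rules are nested, $m_i$ can be evaluated on patient $i$ and
on all earlier patients. Define
\begin{equation}\label{eq:estimator}
 \htheta=Y(\omega_1)+\sum_{i=2}^N\frac1i
 \Big\{m_i(\omega_i)-\frac1{i-1}\sum_{j<i}m_i(\omega_j)\Big\}.
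\end{equation}
With complete follow-up and $m_i=Y$, this is the sample mean.

\begin{proposition}\label{prop:variance}
Under every law $Q$ for which $Y$ and the $m_i$ are square integrable, the
estimator \eqref{eq:estimator} has mean $\theta(Q)$ and variance
\begin{equation}\label{eq:variance}
 \Var_Q(\htheta)=\sum_{i=2}^\infty\frac{\Var_Q(Y-m_i)}{i(i-1)} .
\end{equation}
\end{proposition}

This is the multifidelity variance formula \citep{peherstorfer}, written one
patient at a time. It is a finite-sample form of the gain identity of
\citet{mukhin}. To see this, take deterministic follow-up times with empirical
survival function $G$, and compare $M_t$ with the prediction $M_t^\bullet$ from
vital status alone. Since $i\approx NG(\sigma_i)$, the difference of the two
variances is a Riemann sum for $N^{-1}\int E(M_t-M^\bullet_t)^2\,d\{1/G(t)\}$.

\subsection{The optimal design}

Formula \eqref{eq:variance} suggests optimizing each patient's term separately.
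The next theorem shows that the resulting rules are nested, and that neither
interaction between patients nor any other unbiased estimator can improve on
them by more than the cost of one patient. Define
\begin{equation}\label{eq:W}
 W(u)=\min_{\sigma\le\bar t_{\lceil u\rceil}}
 \Big\{\frac{D(\sigma)}{u^2}+\gamma K(\sigma)\Big\},
 \qquad
 \Risk^*=\int_0^\infty W(u)\,du .
\end{equation}

\begin{theorem}[Inverse-square law]\label{thm:main}
Let Assumptions~\ref{ass:cost} and~\ref{ass:deadline} hold.
\begin{enumerate}
\item[(a)] \emph{Exact value.} The infimum of $\Risk$ over all unbiased
procedures equals $\Risk^*$.
\item[(b)] \emph{Explicit design.} There are nested rules
$\tau=\sigma_1\ge\sigma_2\ge\cdots$, eventually equal to $-1$, such that
\begin{equation}\label{eq:rule}
 \sigma_i\ \text{ minimizes }\ \frac{D(\sigma)}{(i-1)^2}+\gamma K(\sigma)
 \ \text{ over }\ \sigma\le\bar t_i,\qquad i\ge2 .
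\end{equation}
With these rules and $m_i=M_{\sigma_i}$, the estimator \eqref{eq:estimator} is
unbiased and has risk at most $\Risk^*+\gamma K(\tau)$.
\item[(c)] \emph{Wrong planning model.} If the rules and predictions in (b) are
computed under a law $\tilde P$ with $r^{-1}\le dP/d\tilde P\le r$, the
estimator is still unbiased, and its risk under $P$ is at most
$r^2\{\Risk^*+\gamma K(\tau)\}$.
\end{enumerate}
\end{theorem}

The main step is the lower bound in (a). It rests on one perturbation of $P$,
which divides each increment of $M$ by the number of patients whose rules would
observe it. Against this perturbation no patient can profitably deviate from
the assigned rule, whatever is known about the others.

The rules \eqref{eq:rule} also answer the question of which surrogate events to
build a protocol around. Suppose there is no deadline and the protocol may name
only a few nested events, with patients $n_l<i\le n_{l+1}$ followed until the
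$l$th event $\rho_l$. By \eqref{eq:variance}, that block contributes
$(n_{l+1}-n_l)\{D(\rho_l)/(n_ln_{l+1})+\gamma K(\rho_l)\}$ to the risk. The best
event is therefore the minimizer in \eqref{eq:W} at $u=(n_ln_{l+1})^{1/2}$. It
marks the time at which the prognosis has become clear enough, whether that
prognosis is good or bad.

\begin{remark}\label{rem:arms}
Consider two arms with separate lists of patients and unrelated laws. The
infimum of the risk for $\theta^1-\theta^0$ is $\Risk^*_0+\Risk^*_1$, even when
decisions in each arm may use the data of the other.
\end{remark}

\subsection{When is the saving largest?}

Without a deadline, one number summarizes the value of the history. Let
$\bar D(c)$ be the infimum of the average of $D$ over finite mixtures of rules
with average cost at most $c$, and let
\begin{equation}\label{eq:Phi}
 \Phi=\int_0^\infty\sqrt{-\bar D'(c)}\,dc .
\end{equation}

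\begin{corollary}\label{cor:Phi}
With no deadline, $\Risk^*=2\sqrt\gamma\,\Phi$, and the infimum of
$\Var(\htheta)\times\Cost$ over unbiased procedures is $\Phi^2$. This is smaller
than the value $V_YK(\tau)$ of complete follow-up if and only if some rule
satisfies $1-D(\sigma)/V_Y>K(\sigma)/K(\tau)$.
\end{corollary}

Thus an event is useful for design exactly when it reveals a larger share of the
outcome variance than its share of the cost. Candidate histories should be
ranked by $\Phi$, or by $\Risk^*$ when there is a deadline.

Consider the Markov illness--death model, with states $0$ (recurrence-free),
$1$ (after recurrence) and $2$ (dead), transition hazards $\lambda_{jk}$ and
transition probabilities $P_{jk}$. Let enrollment cost $c_E$, and let follow-up
cost $c_j$ per unit time in state $j=0,1$. If $V_j(t)$ is the residual RMST in
state $j$, the history reveals variance at the rate
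$a_j=\sum_k\lambda_{jk}(V_k-V_j)^2$. For patient $i$ the net reward rate is
$r_j=a_j/(i-1)^2-\gamma c_j$. Since a rule is deterministic between
transitions, \eqref{eq:rule} reduces to two scalar maximizations:
\[
 U_1(t)=\max_{t\le s\le\bar t_i}\int_t^sP_{11}(t,y)r_1(y)\,dy,\qquad
 U_0=\max_{0\le s\le\bar t_i}\int_0^sP_{00}(0,y)
     \{r_0(y)+\lambda_{01}(y)U_1(y)\}\,dy .
\]
The maximizers are the ends of follow-up after a recurrence at $t$ and in the
absence of recurrence. The patient is enrolled if $U_0>\gamma c_E$. Constant
hazards give a closed form.

\begin{proposition}\label{prop:id}
Let the hazards be constant, $\tau=\infty$ and $Y=T$, with no deadline. Put
$\alpha=\lambda_{01}+\lambda_{02}$, $p=\lambda_{01}/\alpha$ and
$\mu=\lambda_{12}$, assume $p,\mu,c_1>0$, and let
\[
 v_0=\alpha^{-2}+p(1-p)\mu^{-2},\quad k_0=c_E+c_0/\alpha,\qquad
 v_1=p\mu^{-2},\quad k_1=pc_1/\mu .
\]
\begin{enumerate}
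\item[(a)] If $v_1/k_1<v_0/k_0$, then $\Phi=\sqrt{v_0k_0}+\sqrt{v_1k_1}$. Up to
rounding, the optimal design follows every enrolled patient until recurrence or
death, and the earliest fraction $\{v_1k_0/(v_0k_1)\}^{1/2}$ until death.
Otherwise complete follow-up is optimal.
\item[(b)] Take $\lambda_{01}=c_E=c_0=1$, $\lambda_{02}=0$ and $c_1=\mu^2$. Then
$\Phi^2\to2$ as $\mu\to\infty$. Every unbiased procedure whose follow-up times
are independent of the courses has $\Var(\htheta)\times\Cost\ge\mu$.
\end{enumerate}
\end{proposition}

The competitors in (b) may optimize the censoring distribution and make full
use of recurrence in the analysis. The additional value of using recurrence in
the design is therefore unbounded, even with three states.

\section{Design under an unknown law}\label{sec:unknown}

Theorem~\ref{thm:main} restricts attention to unbiased estimators, and its
design depends on $P$. Neither restriction matters to first order in a large
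trial without a deadline. Large trials correspond to $\gamma\to0$, with sample
size of order $\gamma^{-1/2}$ and estimation error of order $\gamma^{1/4}$. Let
$\mathcal N_r(P)=\{Q\ll P:|dQ/dP-1|\le r\}$.

\begin{assumption}\label{ass:learn}
There is no deadline, $\tau$ is finite, and $Y$ and $K_\tau$ are bounded. There
is a filtration of countably generated $\sigma$-fields $\F^\circ_t$ such that
$\F^\circ_\tau=\F$ and $\F_t=\bigcap_{s>t}\F^\circ_s$ for $t<\tau$.
\end{assumption}

The last condition holds for the history of any c\`adl\`ag marker process in
$\mathbb R^d$.

\begin{theorem}\label{thm:minimax}
Let Assumptions~\ref{ass:cost} and~\ref{ass:learn} hold, and let
$r_\gamma\to0$ with $r_\gamma/\gamma^{1/4}\to\infty$.
\begin{enumerate}
\item[(a)] \emph{Lower bound.} Every family of procedures, biased or not,
satisfies
\[
 \liminf_{\gamma\to0}\ \gamma^{-1/2}
 \sup_{Q\in\mathcal N_{r_\gamma}(P)}\Risk_Q\ \ge\ 2\Phi(P).
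\]
\item[(b)] \emph{Attainment.} There is a single family of procedures, not
depending on $P$ and unbiased under every law, for which the same quantity
converges to $2\Phi(P)$ at every $P$ satisfying Assumption~\ref{ass:cost}.
\end{enumerate}
\end{theorem}

The procedure in (b) follows a small pilot completely and uses it to choose
nested rules and predictions. It then applies \eqref{eq:estimator} to new
patients. No smoothness condition or learning rate is needed, because errors of
prediction affect only the variance.

\section{Selecting surrogates}\label{sec:select}

Now let the trial also decide which scans, assays or records to obtain. A
\emph{protocol} $\pi$ for one patient yields a $\sigma$-field $\G_\pi$ at
expected cost $K(\pi)$, and leaves prediction error
$D(\pi)=E\Var(Y\mid\G_\pi)$. A protocol may choose later measurements in the
light of earlier ones.

\begin{assumption}\label{ass:menu}
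The variance $V_Y$ is positive and finite. The menu of protocols is countable.
It contains the empty protocol, which is free, and a protocol of cost $K_Y$ that
reveals $Y$. The costs of nonempty protocols are finite and bounded away from
zero. Any two protocols can be combined into one that yields
$\G_\pi\vee\G_{\pi'}$ and costs at most $K(\pi)+K(\pi')$.
\end{assumption}

A design assigns protocols to a bounded number of patients in turn, using a
random seed and the earlier patients' data. The missingness pattern need not be
monotone, and $Y$ need not be measured on anyone. Let $\Psi^2$ be the infimum of
$\Var(\htheta)\times\Cost$ over such designs and unbiased estimators. Then
$g=V_YK_Y/\Psi^2\ge1$ is the largest factor by which surrogates can reduce the
budget. Define $\bar D$ and $\Phi$ as in \eqref{eq:Phi}, with protocols in place
of rules.

\begin{theorem}\label{thm:select}
Under Assumption~\ref{ass:menu},
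\begin{equation}\label{eq:select}
 \frac{\Phi}{1+\log g}\ \le\ \Psi\ \le\ \kappa\,\Phi,
 \qquad \kappa=\min_{q>1}\frac{\sqrt{q-1}}{\log q}=1.2426\ldots
\end{equation}
The upper bound holds already for nested designs with the estimator
\eqref{eq:estimator}. Both bounds are sharp: there are menus along which
$\Psi/\Phi\to\kappa$, and menus along which $g\to\infty$ and
$\Psi(1+\log g)/\Phi\to1$.
\end{theorem}

The upper bound is constructive. Take nested subsamples whose sizes $n_j$ grow
by the minimizing ratio $q\approx4.92$. On the $j$th, apply the protocol that
minimizes $(q-1)D(\pi)/n_j^2+\gamma K(\pi)$. The budget factor
$\kappa^2=1.544\ldots$ arises because the best cheap measurements need not be
part of the best expensive ones.

The lower bound shows that accurate and cheap prediction for individuals is
necessary for large savings. If any design divides the budget by $g$, then a
nested design built from single-patient predictions divides it by at least
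$g/\{1.545(1+\log g)^2\}$.

\section{Numerical Work}

Table~\ref{tab:id} evaluates Proposition~\ref{prop:id} for a hypothetical trial
with $1/\alpha=5$ years, $p=0.8$ and $1/\mu=1.5$ years. The costs are $c_E=5$ and
$c_0=1$, and the cost of follow-up after recurrence varies. All entries come
from the closed form.

\begin{table}[h]
\centering
\begin{tabular}{rcccc}
\toprule
$c_1$ & Fraction followed to death & $V_YK(\tau)$ & $\Phi^2$ & Budget saved\\
\midrule
1  & 0.77 & 304.2 & 302.6 & 0.5\%\\
5  & 0.34 & 434.6 & 369.1 & 15.1\%\\
10 & 0.24 & 597.5 & 423.2 & 29.2\%\\
20 & 0.17 & 923.4 & 506.1 & 45.2\%\\
\bottomrule
\end{tabular}
\caption{Optimal design against complete follow-up at equal precision.}
\label{tab:id}
\end{table}

In every row, recurrence would add nothing to the analysis of a completely
followed trial. The first row shows the use of the lower bound: when costs are
the same in both states, no unbiased sequential procedure saves even one
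percent.

\section{Discussion}

Optimal enrollment and follow-up reduce to a family of prediction problems for
one patient, weighted by the inverse square of the patient's position. The
reduction is exact when the decision is when to stop. It holds within the sharp
factors \eqref{eq:select} when the measurements are also chosen.

The lower bounds concern the unrestricted model, and an analyst who relies on a
Markov or parametric model may do better when that model is true. We have
treated censoring caused by the closing date and by the design, but not dropout
with an unknown mechanism. Finally, a deadline can force decisions before any
pilot patient has completed follow-up. Theorem~\ref{thm:main}(c) then bounds the
loss from an external planning model, but the exact cost of learning within such
a trial remains open.

\appendix
\section*{Technical appendices}

\section{Proofs for surrogate-powered design}

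We write $L^2_0$ for the centered elements of $L^2(P)$. For $h\in L^2_0$, $H_t$
denotes a right-continuous version of $E(h\mid\F_t)$, so that $H_{-1}=0$.
Predictions $M_\sigma$ are taken $\F_\sigma$-measurable, and bounded if $Y$ is,
with $M_\tau=Y$ and $M_{-1}=\theta$ everywhere.

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
Let $\Pn_i$ be the empirical law of the first $i$ courses. Then
$\htheta=\Pn_1Y+\sum_{i=2}^N(\Pn_i-\Pn_{i-1})m_i$, and hence
\[
 \htheta=\Pn_NY-\sum_{i=2}^N(\Pn_i-\Pn_{i-1})(Y-m_i).
\]
The mean is $\theta(Q)$. Since
$\Cov_Q(\Pn_if,\Pn_jf')=\Cov_Q(f,f')/\max(i,j)$, the terms on the right are
uncorrelated. Their variances are $\Var_Q(Y)/N$ and $\Var_Q(Y-m_i)/\{i(i-1)\}$.
For $i>N$ the prediction $m_i$ is constant, and
$\sum_{i>N}1/\{i(i-1)\}=1/N$.
\end{proof}

\subsection{Single-patient rules}

\begin{lemma}\label{lem:rules}
For $a>0$ and $\bar t\in\mathbb T$, the function $f_a=D+aK$ has a minimizer
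among rules $\sigma\le\bar t$. If $\sigma$ is a minimizer for $(a,\bar t)$ and
$\sigma'$ is one for $(a',\bar t')$, where $a\le a'$ and $\bar t\ge\bar t'$,
then $\sigma\vee\sigma'$ and $\sigma\wedge\sigma'$ are minimizers for these two
problems, respectively.
\end{lemma}

\begin{proof}
We have $f_a(\sigma)=E(Y^2-M_\sigma^2+aK_\sigma)$, so
\begin{equation}\label{eq:modular}
 f_a(\sigma\vee\rho)+f_a(\sigma\wedge\rho)=f_a(\sigma)+f_a(\rho).
\end{equation}
If $\sigma_j\uparrow\sigma$, then $D(\sigma)\le D(\sigma_j)$ and
$K(\sigma_j)\to K(\sigma)$, so $f_a(\sigma)\le\liminf f_a(\sigma_j)$. If
$\sigma_j\downarrow\sigma$, then $\sigma$ is a rule and
$f_a(\sigma_j)\to f_a(\sigma)$, by right-continuity and Doob's maximal
inequality.

Choose feasible $\sigma_j$ whose excess over the infimum is at most $2^{-j}$. By
\eqref{eq:modular}, the excess of a maximum is at most the sum of the excesses.
Hence $\sup_{j\ge k}\sigma_j$ has excess at most $2^{1-k}$, and its decreasing
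limit is a minimizer.

For the second claim, \eqref{eq:modular} and
$K(\sigma')\ge K(\sigma\wedge\sigma')$ give
\[
 0\le f_a(\sigma\vee\sigma')-f_a(\sigma)
  =f_a(\sigma')-f_a(\sigma\wedge\sigma')
  \le f_{a'}(\sigma')-f_{a'}(\sigma\wedge\sigma')\le0 .\qedhere
\]
\end{proof}

\subsection{Information in a sequential design}

\begin{lemma}\label{lem:info}
Consider a procedure with $E\htheta^2<\infty$. For $h\in L^2_0$ put
$S=\sum_iH_{C_i}(\omega_i)$. Then $ES=0$,
\begin{equation}\label{eq:info}
 E(\htheta S)=E\Big\{\htheta\sum_{i\le n}h(\omega_i)\Big\},\qquad
 ES^2=\sum_{i\le n}EH_{C_i}(\omega_i)^2,
\end{equation}
and for every $a>0$,
\begin{equation}\label{eq:decouple}
 ES^2-a\Cost\le\sum_{i=1}^\infty s_i(h,a),\qquad
 s_i(h,a)=\sup_{\rho\le\bar t_i}\{EH_\rho^2-aK(\rho)\}.
\end{equation}
If the procedure is unbiased, then $E(\htheta S)=E(Yh)$.
\end{lemma}

\begin{proof}
First suppose that $C$ takes values in a finite grid. Then $I(C=t)$ and
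$\htheta I(C=t)$ are $\F(t)$-measurable. By independence, for $i\ne j$,
\[
 E\{h(\omega_i)\mid\F(t)\}=H_{t_i}(\omega_i),\qquad
 E\{h(\omega_i)h(\omega_j)\mid\F(t)\}=H_{t_i}(\omega_i)H_{t_j}(\omega_j).
\]
Summing over the events $\{C=t\}$ gives $ES=0$, the first identity in
\eqref{eq:info}, and
\[
 E\{H_{C_i}(\omega_i)H_{C_j}(\omega_j)\}=E\{h(\omega_i)h(\omega_j)\}=0 .
\]
This gives the second identity. In general, round $C$ up to refining finite
grids that contain $-1$ and $\tau$. Rounding preserves the measurability
conditions, and the identities pass to the limit by right-continuity and Doob's
inequality.

Take $t_j=\tau$ for $j\ne i$ in Definition~\ref{def:procedure}. It follows that,
for fixed $U$ and fixed courses of the other patients, $C_i$ is a rule bounded
by $\bar t_i$. By Fubini's theorem,
$E\{H_{C_i}(\omega_i)^2-aK_{C_i}(\omega_i)\}\le s_i(h,a)$. The rule $-1$ shows
that $s_i\ge0$, so \eqref{eq:decouple} follows.

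For bounded $h$ and small $|\varepsilon|$, unbiasedness under
$(1+\varepsilon h)P$ reads
\[
 E\Big[\htheta\prod_{i\le n}\{1+\varepsilon h(\omega_i)\}\Big]
 =\theta+\varepsilon E(Yh).
\]
Comparing coefficients of $\varepsilon$ gives
$E\{\htheta\sum_ih(\omega_i)\}=E(Yh)$. This extends to $L^2_0$ by continuity.
\end{proof}

Expanding $E(\htheta-\theta-S)^2\ge0$ shows that an unbiased procedure satisfies
\begin{equation}\label{eq:dual}
 \Var(\htheta)\ge2E(Yh)-ES^2,\qquad
 \Risk\ge2E(Yh)-\sum_is_i(h,\gamma).
\end{equation}

\subsection{The least favorable perturbation}

Fix $\delta=1/m$, where $m$ is a positive integer. Put $\sigma_1=\tau$. For
$k\ge2$, let $\sigma_k$ minimize
\[
 \frac{D(\sigma)}{\{(k-1)\delta\}^2}+\gamma K(\sigma)
 \quad\text{over }\sigma\le\bar t_{\lceil k\delta\rceil}.
\]
By Lemma~\ref{lem:rules}, replacing each rule by its minimum with the preceding
one makes the sequence nested. Since $K(0)>0$, we have $\sigma_k=-1$ for large
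$k$. Set
\[
 \xi_k=M_{\sigma_k}-M_{\sigma_{k+1}},\qquad
 d_k=E\xi_k^2=D(\sigma_{k+1})-D(\sigma_k),\qquad
 e_k=K(\sigma_k)-K(\sigma_{k+1}).
\]
The $\xi_k$ are centered and orthogonal, $\sum_k\xi_k=Y-\theta$, and
$\sum_ke_k=K(\tau)$. Define the finite sums
\begin{equation}\label{eq:h}
 h=\sum_k\frac{\xi_k}{k\delta},\qquad
 \Risk_\delta=\sum_k\Big(\frac{d_k}{k\delta}+\gamma k\delta e_k\Big).
\end{equation}

\begin{lemma}\label{lem:certificate}
We have $\Risk^*\le\Risk_\delta\le\Risk^*+\delta\gamma K(\tau)$ and
\begin{equation}\label{eq:certificate}
 2E(Yh)-\sum_is_i(h,\gamma)\ge\Risk_\delta-2\delta\gamma K(\tau).
\end{equation}
With no deadline, $s_i(h,\gamma)=0$ for all $i$.
\end{lemma}

\begin{proof}
Since $D(\sigma_l)=\sum_{k<l}d_k$ and $K(\sigma_l)=\sum_{k\ge l}e_k$,
\begin{equation}\label{eq:Rdelta}
 \Risk_\delta=\sum_l\int_{(l-1)\delta}^{l\delta}
 \Big\{\frac{D(\sigma_l)}{u^2}+\gamma K(\sigma_l)\Big\}\,du .
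\end{equation}
For $u\in((l-1)\delta,l\delta]$ we have $\lceil u\rceil=\lceil l\delta\rceil$,
so the integrand is at least $W(u)$. Conversely, by Lemma~\ref{lem:rules}, a
minimizer for $W(u)$ can be chosen between $\sigma_{l+1}$ and $\sigma_l$. Thus
$W(u)\ge D(\sigma_l)/u^2+\gamma K(\sigma_{l+1})$. Integrating gives
$\Risk^*\ge\Risk_\delta-\delta\gamma\sum_le_l$, which proves the first claim.

For a rule $\rho$, put $\rho_k=(\rho\vee\sigma_{k+1})\wedge\sigma_k$. Optional
sampling and telescoping give
\[
 H_\rho=\sum_k\frac{M_{\rho_k}-M_{\sigma_{k+1}}}{k\delta},\qquad
 K_\rho=\sum_k(K_{\rho_k}-K_{\sigma_{k+1}}).
\]
The martingale increments are orthogonal. Hence
$EH_\rho^2-\gamma K(\rho)=\sum_kb_k(\rho_k)$, where
\[
 b_k(\rho')=\frac{D(\sigma_{k+1})-D(\rho')}{(k\delta)^2}
 -\gamma\{K(\rho')-K(\sigma_{k+1})\}.
\]
Fix $l\ge1$ and suppose that $\rho\le\bar t_{\lceil l\delta\rceil}$.

If $k<l$, then
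$\rho_k\le\rho\vee\sigma_{k+1}\le\bar t_{\lceil(k+1)\delta\rceil}$. So $\rho_k$
is feasible in the problem that defines $\sigma_{k+1}$, and $b_k(\rho_k)\le0$.

If $k\ge l$, we use that $\rho_k\le\sigma_k$ is feasible in the problem that
defines $\sigma_k$. This gives
\[
 D(\rho_k)-D(\sigma_k)\ge\{(k-1)\delta\}^2\gamma\{K(\sigma_k)-K(\rho_k)\},
\]
an inequality that also holds for $k=1$. Therefore
\[
 b_k(\rho_k)-b_k(\sigma_k)
 \le\gamma\{K(\sigma_k)-K(\rho_k)\}\Big\{1-\frac{(k-1)^2}{k^2}\Big\}
 \le\frac{2\gamma e_k}{k}.
\]
Combining the two cases,
\begin{equation}\label{eq:sbound}
 s_{\lceil l\delta\rceil}(h,\gamma)\le\sum_{k\ge l}
 \Big\{\frac{d_k}{(k\delta)^2}-\gamma e_k+\frac{2\gamma e_k}k\Big\}.
\end{equation}
Each integer $i$ equals $\lceil l\delta\rceil$ for exactly $m$ values of $l$.
Multiplying by $\delta$ and summing over $l$ gives
\[
 \sum_is_i(h,\gamma)\le
 \sum_k\Big(\frac{d_k}{k\delta}-\gamma k\delta e_k\Big)+2\delta\gamma K(\tau).
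\]
Since $E(Yh)=\sum_kd_k/(k\delta)$, this is \eqref{eq:certificate}. With no
deadline, $s_i$ does not depend on $i$, and the right side of \eqref{eq:sbound}
vanishes for large $l$.
\end{proof}

\subsection{The inverse-square law and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By \eqref{eq:dual} and Lemma~\ref{lem:certificate}, every unbiased procedure
has risk at least $\Risk^*-2\delta\gamma K(\tau)$. Let $\delta\to0$.

For the reverse inequality, draw $J$ uniformly from $\{1,\dots,m\}$. Follow
patient $i$ by the rule $\sigma_{(i-1)m+J}$, which respects $\bar t_i$, and put
\[
 \htheta=\theta(P)+\sum_i\ \sum_{k\ge(i-1)m+J}\frac{\xi_k(\omega_i)}{k\delta}.
\]
The expected number of patients who contribute $\xi_k$ is $k\delta$. Hence
$E_Q\htheta=\theta(P)+\sum_kE_Q\xi_k=\theta(Q)$. Under $P$ and given $J$, the
summands are centered and orthogonal, so the variance is $\sum_kd_k/(k\delta)$.
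The expected cost is $\sum_kk\delta e_k$. The risk is therefore $\Risk_\delta$,
which tends to $\Risk^*$.

(b) Take $\delta=1$. By \eqref{eq:variance} and \eqref{eq:Rdelta}, the risk of
\eqref{eq:estimator} is $\Risk_\delta$. Apply Lemma~\ref{lem:certificate}.

(c) Unbiasedness is part of Proposition~\ref{prop:variance}. Mark quantities
computed under $\tilde P$ by a tilde. For every rule,
$\Var_P(Y-\tilde M_\sigma)\le r\tilde D(\sigma)$ and
$K(\sigma)\le r\tilde K(\sigma)$. By \eqref{eq:variance} and (b), the risk is at
most $r\{\tilde\Risk^*+\gamma\tilde K(\tau)\}$. Likewise
$\tilde D(\sigma)\le\tilde E(Y-M_\sigma)^2\le rD(\sigma)$ and
$\tilde K(\sigma)\le rK(\sigma)$, so $\tilde\Risk^*\le r\Risk^*$.
\end{proof}

For Remark~\ref{rem:arms}, note that the proof of Lemma~\ref{lem:info} allows
the law and the function $h$ to depend on the arm. Using \eqref{eq:h} in arm $1$
and its negative in arm $0$ adds the two lower bounds. Independent procedures in
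the two arms add the upper bounds.

\begin{proof}[Proof of Corollary~\ref{cor:Phi}]
Let $w(x)=\inf_\sigma\{D(\sigma)/x^2+K(\sigma)\}$. The function $\bar D$ is
convex, nonincreasing, and zero from $K(\tau)$ on. It is continuous at $0$,
because $V_Y\ge\bar D(c)\ge V_Y\{1-c/K(0)\}$. Hence
\[
 w(x)=\min_{c\ge0}\{\bar D(c)/x^2+c\}
     =\int_0^\infty\min\{-\bar D'(c)/x^2,\,1\}\,dc .
\]
Since $\int_0^\infty\min(a/x^2,1)\,dx=2\sqrt a$, Fubini's theorem gives
\begin{equation}\label{eq:w}
 \int_0^\infty w(x)\,dx=2\Phi .
\end{equation}
Now $W(u)=\gamma w(u\sqrt\gamma)$, so $\Risk^*=2\sqrt\gamma\,\Phi$. An unbiased
procedure thus has $\Var(\htheta)+\gamma\Cost\ge2\sqrt\gamma\,\Phi$ for every
$\gamma$, which implies $\Var(\htheta)\Cost\ge\Phi^2$. The inequality
$\Var(\htheta)\Cost\le\Risk^2/(4\gamma)$ shows that this is the infimum.
Finally, Cauchy--Schwarz gives $\Phi^2\le V_YK(\tau)$, with equality exactly
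when $\bar D$ is linear on $[0,K(\tau)]$. That holds exactly when no point
$(K(\sigma),D(\sigma))$ lies below the chord from $(0,V_Y)$ to $(K(\tau),0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
(a) The residual means are $V_0=1/\alpha+p/\mu$ and $V_1=1/\mu$. The predictable
variation of $M$ therefore grows at rate $\alpha v_0$ in state $0$ and at rate
$1/\mu$ in state $1$. For a rule $\sigma\ge0$, let $x$ be the probability of
observing the exit from state $0$, and let $py$ be the probability of observing
a death from state $1$. By the compensator formula, the expected observed times
in the two states are $x/\alpha$ and $py/\mu$, and a recurrence is observed with
probability $px$. Thus $0\le y\le x\le1$ and
\[
 V_Y-D(\sigma)=xv_0+yv_1,\qquad K(\sigma)\ge xk_0+yk_1 .
\]
The vertices $(0,0)$, $(1,0)$ and $(1,1)$ are attained, with equality of costs,
by not enrolling, by stopping at the exit from state $0$, and by complete
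follow-up. Hence $\bar D$ is the lower convex hull of these three designs. If
$v_1/k_1<v_0/k_0$, the minimizer in \eqref{eq:W} changes at
$u=\{v_j/(\gamma k_j)\}^{1/2}$ for $j=0,1$. This proves (a).

(b) Part (a) gives $\Phi=\sqrt2+\mu^{-1/2}$ for $\mu\ge2$. Let $R$ be the
recurrence time. For deterministic $t\ge0$ we have $P(R\le t<T)\le1/\mu$, so
\begin{gather*}
 K(t)\ge1+\mu P(T\le t)\ge\mu P(R\le t),\\
 V_Y-D(t)=P(R\le t)+\mu^{-2}P(T\le t)\le V_YP(R\le t).
\end{gather*}
Thus $h=(\mu/V_Y)^{1/2}(Y-\theta)$ satisfies $EH_t^2\le K(t)$. If $C$ is
independent of the courses, \eqref{eq:info} gives $ES^2\le\Cost$. By
Cauchy--Schwarz, $\Var(\htheta)\Cost\ge\{E(Yh)\}^2=\mu V_Y\ge\mu$.
\end{proof}

\section{Proofs for design under an unknown law}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
Fix a small $\delta$ and construct $h$ by \eqref{eq:h} at price $1$. This
function is bounded. By Lemma~\ref{lem:certificate} and
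Corollary~\ref{cor:Phi},
\[
 EH_\rho^2\le K(\rho)\ \text{ for all rules }\rho,\qquad
 E(Yh)\ge\Phi-\delta K(\tau)>0 .
\]
Write $r=r_\gamma<1$ and $\varepsilon_0=r/\|h\|_\infty$. For
$|\varepsilon|\le\varepsilon_0$, the law $P_\varepsilon=(1+\varepsilon h)P$ lies
in $\mathcal N_r(P)$. Its score $h/(1+\varepsilon h)$ has conditional mean
$H_\rho/(1+\varepsilon H_\rho)$ given $\F_\rho$, and
\[
 E_\varepsilon\Big(\frac{H_\rho}{1+\varepsilon H_\rho}\Big)^2
 =E\frac{H_\rho^2}{1+\varepsilon H_\rho}
 \le\frac{K(\rho)}{1-r}\le\frac{E_\varepsilon K_\rho}{(1-r)^2}.
\]
Consider a procedure with finite risk, and apply Lemma~\ref{lem:info} under
$P_\varepsilon$ to this score. The resulting $S_\varepsilon$ satisfies
\[
 E_\varepsilon S_\varepsilon=0,\qquad
 \frac{d}{d\varepsilon}E_\varepsilon\htheta=E_\varepsilon(\htheta S_\varepsilon),
 \qquad
 E_\varepsilon S_\varepsilon^2\le(1-r)^{-2}\Cost_{P_\varepsilon}.
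\]
Give $\varepsilon$ the density
$\nu(\varepsilon)=\varepsilon_0^{-1}\cos^2\{\pi\varepsilon/(2\varepsilon_0)\}$
on $[-\varepsilon_0,\varepsilon_0]$, whose Fisher information is
$\pi^2/\varepsilon_0^2$. Integration by parts gives
\[
 \int E_\varepsilon\big[\{\htheta-\theta(P_\varepsilon)\}
 \{S_\varepsilon+\nu'/\nu\}\big]\,\nu\,d\varepsilon=E(Yh).
\]
Let $\bar c$ be the expected cost averaged over $\nu$. By Cauchy--Schwarz, the
averaged risk is at least
\[
 \frac{\{E(Yh)\}^2}{(1-r)^{-2}\bar c+\pi^2/\varepsilon_0^2}+\gamma\bar c
 \ \ge\ 2(1-r)\sqrt\gamma\,E(Yh)-\frac{\gamma\pi^2\|h\|_\infty^2}{r^2}.
\]
The last term is $o(\sqrt\gamma)$. Divide by $\sqrt\gamma$, let $\gamma\to0$,
and then let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
A \emph{plan} consists of rationals $0=x_0<x_1<\dots<x_L$, rules
$\tau=\sigma_1\ge\dots\ge\sigma_L\ge0$, and bounded $\F_{\sigma_l}$-measurable
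predictions $m_l$ with $m_1=Y$. It assigns $(\sigma_l,m_l)$ to the patients with
$\lceil x_{l-1}/\sqrt\gamma\rceil<i\le\lceil x_l/\sqrt\gamma\rceil$ and uses
\eqref{eq:estimator}. By Proposition~\ref{prop:variance}, its risk is
$\sqrt\gamma\,\ell(Q)+O(\gamma)$ uniformly in $Q$, where
\[
 \ell(Q)=\sum_{l=2}^L\Big(\frac1{x_{l-1}}-\frac1{x_l}\Big)\Var_Q(Y-m_l)
 +\frac{\Var_Q(Y)}{x_L}+\sum_{l=1}^L(x_l-x_{l-1})E_QK_{\sigma_l}.
\]
The rules of Lemma~\ref{lem:certificate} at price $1$, with $x_l=l\delta$, give
a plan with $\ell(P)\le2\Phi+\delta K(\tau)$.

We next construct a countable library of plans that works for every $P$. For
rational $t\in[0,\tau)$ and for $t=\tau$, choose increasing countable algebras
$\mathcal A_t$ that generate $\F_t^\circ$. A plan belongs to the library if its
rules take finitely many such values, $\{\sigma_l\le t\}\in\mathcal A_t$, and
for $l\ge2$ the prediction $m_l$ is a rational $\mathcal A_t$-simple function on
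each $\{\sigma_l=t\}$.

Given any plan, round its rules strictly upward to a fine grid, leaving $\tau$
fixed. Then $\{\sigma_l\le t\}$ and $m_lI(\sigma_l=t)$ are
$\F_t^\circ$-measurable, and by continuity of $K$ the costs change arbitrarily
little. Approximate these finitely many events in $P$-measure by events of
$\mathcal A_t$. Restore monotonicity in $t$ and $l$ by taking unions over
smaller indices, and approximate the predictions in $L^2(P)$. Thus, if the
library is listed as $\ell_1,\ell_2,\dots$, we have
$\inf_j\ell_j(P)\le2\Phi(P)$.

Follow $\lceil\gamma^{-1/4}\rceil$ pilot patients completely, and let
$\widehat\ell_j$ be $\ell_j$ evaluated at their empirical law. All variables
involved are bounded. So there are constants $B_j$, depending only on the plan
and the known bounds, such that for all $Q$ and all $\gamma\le1$ both
$E_Q|\widehat\ell_j-\ell_j(Q)|$ and the difference between $\gamma^{-1/2}$ times
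the risk of plan $j$ and $\ell_j(Q)$ are at most $B_j\gamma^{1/8}$. Choose
$J_\gamma\to\infty$ with $\gamma^{1/8}\sum_{j\le J_\gamma}B_j\to0$. Apply to new
patients the plan that minimizes $\widehat\ell_j$ over $j\le J_\gamma$.

The estimator is unbiased conditionally on the pilot, and the pilot adds
$O(\gamma^{3/4})$ to the risk. Hence, uniformly in $Q$,
\[
 \gamma^{-1/2}\Risk_Q\le\min_{j\le J_\gamma}\ell_j(Q)+o(1).
\]
Each $\ell_j$ is continuous in total variation. The upper limit of the supremum
over $\mathcal N_{r_\gamma}(P)$ is therefore at most
$\inf_j\ell_j(P)\le2\Phi(P)$. Part (a) gives the matching lower limit.
\end{proof}

\section{Proofs for selecting surrogates}

Let $w(x)=\inf_\pi\{D(\pi)/x^2+K(\pi)\}$. The proof of \eqref{eq:w} applies, with
the lower bound on the costs in place of $K(0)$. Write $\Pi_\pi$ for conditional
expectation given $\G_\pi$ on $L_0^2$.

Consider an unbiased design, and let $n_\pi$ be the expected number of patients
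who receive $\pi$. The event that the assignments are $(\pi_1,\dots,\pi_n)$ lies
in $\sigma(U)\otimes\G_{\pi_1}\otimes\dots\otimes\G_{\pi_n}$, and patient $i$'s
assignment is independent of $\omega_i$. The argument of Lemma~\ref{lem:info},
with a sum over these countably many events, shows that
$S=\sum_i(\Pi_{\pi_i}h)(\omega_i)$ satisfies $ES=0$ and
\begin{equation}\label{eq:menuinfo}
 E(\htheta S)=E(Yh),\qquad ES^2=\sum_\pi n_\pi\|\Pi_\pi h\|^2,\qquad
 \Cost=\sum_\pi n_\pi K(\pi).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
\emph{Upper bound.} Let $q$ attain the minimum that defines $\kappa$. By
\eqref{eq:w},
\[
 \int_0^1\sum_{j\in\mathbb Z}q^{j+a}\,w\Big(\frac{q^{j+a}}{\sqrt{q-1}}\Big)da
 =\frac{\sqrt{q-1}}{\log q}\int_0^\infty w(x)\,dx=2\kappa\Phi .
\]
Fix an $a$ at which the sum is at most $2\kappa\Phi$, and put $x_j=q^{j+a}$.
Given $L$ and $\varepsilon>0$, choose protocols $\pi_j$, $-L<j\le L$, with
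\[
 \sum_j\Big\{\frac{(q-1)D(\pi_j)}{x_j}+x_jK(\pi_j)\Big\}
 \le2\kappa\Phi+\varepsilon .
\]
Apply $\pi_j$ to the first $\lceil Nx_j\rceil$ patients and measure $Y$ on the
first $\lceil Nx_{-L}\rceil$, combining protocols as needed. This design is
nested. In \eqref{eq:estimator}, use the prediction $Y$ in the first block and
$E(Y\mid\G_{\pi_j})$ for $\lceil Nx_{j-1}\rceil<i\le\lceil Nx_j\rceil$. Since
$1/x_{j-1}-1/x_j=(q-1)/x_j$, formula \eqref{eq:variance} gives
\[
 \limsup_{N\to\infty}\{N\Var(\htheta)+\Cost/N\}
 \le2\kappa\Phi+\varepsilon+x_{-L}K_Y+V_Y/x_L .
\]
The expression in braces is at least $2\{\Var(\htheta)\Cost\}^{1/2}$. Let
$L\to\infty$ and $\varepsilon\to0$.

\emph{Lower bound.} Take an unbiased design with finite variance $V$ and finite
expected cost $c$. Put $y=Y-\theta$ and $\mathcal I=\sum_\pi n_\pi\Pi_\pi$, which
is a bounded nonnegative operator. For $s>0$ let
$h=(\mathcal I+s^{-1})^{-1}y$. By \eqref{eq:menuinfo} and
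$E(\htheta-\theta-S)^2\ge0$,
\[
 V\ge2\langle y,h\rangle-\langle h,\mathcal Ih\rangle\ge\langle y,h\rangle .
\]
Draw independent Poisson counts $N_\pi$ with means $sn_\pi$. Apply to a single
patient the combination of the finitely many protocols with $N_\pi\ge1$. Its
average cost is at most $sc$. It reveals $Z=s^{-1}\sum_\pi N_\pi\Pi_\pi h$,
whose average over the counts is $\mathcal Ih=y-h/s$. The average of
$\|y-Z\|^2$ is
\[
 \frac{\|h\|^2}{s^2}+\frac{\langle h,\mathcal Ih\rangle}{s}
 =\frac{\langle y,h\rangle}{s}\le\frac Vs .
\]
Thus $w(x)\le V/(sx^2)+sc$. Optimizing over $s$ and over designs gives
\begin{equation}\label{eq:wbound}
 w(x)\le\min\{K_Y,\ 2\Psi/x,\ V_Y/x^2\}.
\end{equation}
Since $w>0$, this shows that $\Psi>0$. If $g\ge4$, integrating
\eqref{eq:wbound} gives $\Phi\le\Psi\{2+\log(g/4)\}\le\Psi(1+\log g)$. If
$1\le g\le4$, its first and third terms give
$\Phi\le\Psi\sqrt g\le\Psi(1+\log g)$.

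\emph{Sharpness of $\kappa$.} Let $B$ be a Brownian motion and $Y=B(1)$. Fix
$r>1$ and put $X=r^L$. For each $z\in\{r,r^2,\dots,r^L\}$ there is an assay that
reveals $B(1-1/z)$ at cost $z$. One more assay reveals $Y$ at cost $X$.
Protocols are sets of assays, with additive costs. Let
\[
 h=\kappa\int_0^{1-1/X}\frac{dB(t)}{1-t},\qquad\text{so that }E(Yh)=\kappa\log X .
\]
For assays $z_1<\dots<z_k$, put $z_0=1$ and $q_l=z_l/z_{l-1}$. Projecting $h$ on
the observed independent increments gives
\[
 \|\Pi_\pi h\|^2=\sum_{l=1}^kz_l\,\frac{\kappa^2\log^2q_l}{q_l-1}
 \le\sum_{l=1}^kz_l .
\]
Observing $Y$ as well adds $z_k\kappa^2\log^2(X/z_k)\le X$. Hence
$\|\Pi_\pi h\|^2\le K(\pi)$ for every protocol. By \eqref{eq:menuinfo} and
Cauchy--Schwarz, $\Psi\ge\kappa\log X$.

For $1/X\le x\le1$, an assay with $1/x\le z\le r/x$ shows that
$w(x)\le(1+r)/x$. Elsewhere use $w(x)\le\min(X,x^{-2})$. Then \eqref{eq:w} gives
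$\Phi\le1+\tfrac12(1+r)\log X$. Letting $L\to\infty$ and then $r\downarrow1$
gives $\Psi/\Phi\to\kappa$.

\emph{Sharpness of the logarithm.} Let $Z_j=\zeta+\varepsilon_j$ for
$j=1,\dots,L$, where $\zeta\sim N(0,1)$ and the $\varepsilon_j\sim N(0,b)$ are
independent. Let $Y=L^{-1}\sum_jZ_j$. Protocols are sets of the $Z_j$, each of
which costs $1$. Measuring $Z_j$ on patient $j$ and averaging is unbiased, so
$\Psi^2\le1+b$. By \eqref{eq:wbound}, $\Psi\ge w(1)/2\ge1/2$. Since
$V_YK_Y=L+b$, we get $\log g\sim\log L$ as $L\to\infty$.

Any $k$ of the measurements leave the prediction error
\[
 D_k=\frac{b(L+b)}{L^2}\,\frac{L-k}{k+b},
\]
which is convex in $k$. Therefore
\[
 \Phi=\sum_{k=1}^L\sqrt{D_{k-1}-D_k}
 =\frac{\sqrt b\,(L+b)}{L}\sum_{k=1}^L\frac1{\sqrt{(k+b)(k+b-1)}}
 \sim\sqrt b\,\log L .
\]
It follows that $\limsup_L\Psi(1+\log g)/\Phi\le(1+1/b)^{1/2}$. Let
$b\to\infty$.
\end{proof}

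\end{document}
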